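# Let's Link Up: Quasi-Linear Time Evaluation of Conjunctive Queries under Keys, Foreign Keys, and Guarded TGDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quasi-linear time evaluation of conjunctive queries on finite databases that satisfy functional dependencies and guarded tuple-generating dependencies. This covers arbitrary keys and foreign keys, for which the chase need not terminate and implication is undecidable. A complete dichotomy nevertheless exists. For every query we give one algorithm, with (preprocessing) time $O(N\log^3 N)$, that never looks at the constraints. For every set of constraints, either this algorithm is correct on all admissible databases, or hyperclique detection reduces to the evaluation problem. Under the sparse hyperclique hypothesis, the algorithm thus solves every case that is solvable in quasi-linear time. We prove this for single-testing and all-testing of arbitrary conjunctive queries, and for counting and lexicographic direct access for full conjunctive queries. Self-joins are allowed throughout. Under the same hypothesis, it is undecidable on which side of the dichotomy a given Boolean query and set of constraints lie.

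## 1 Introduction

Acyclic Boolean conjunctive queries (CQs) can be evaluated in linear time [25]. Under hypotheses about hyperclique detection, acyclicity is essentially the only source of such efficiency [6], and similar dichotomies are known for other modes of evaluation [2, 11]. These results concern unrestricted databases. Actual schemas declare keys and foreign keys, or more generally functional dependencies (FDs) and inclusion dependencies (INDs), and such constraints can make a hard query easy.

So far, the two kinds of constraints have been treated separately. For FDs alone, Carmeli and Kröll [9] classified the self-join free CQs under unary FDs. Deeds et al. [17] recently handled arbitrary FDs, with lower bounds that in general apply to combinatorial algorithms. Capelli, Carmeli, and Mengel [8] classified direct access for self-join free full CQs under FDs, assuming the Zero-Clique Conjecture, which has since been refuted [1]. For tuple-generating dependencies (TGDs), Barceló et al. [3] determined the limits of fixed-parameter tractability in the guarded case with bounded arity. The study of linear time under TGDs was initiated by Carmeli, Lutz, and Przybyłko [10]. They obtain dichotomies for frontier-guarded full TGDs and for restricted non-recursive TGDs. They leave open the frontier-guarded case with existential quantifiers, which contains INDs.

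The linear time classifications just mentioned first compile the constraints into the query and then inspect the result. With FDs and INDs together, this plan meets serious obstacles. The chase may be infinite, finite databases obey laws that the chase does not reveal [12], and finite implication is undecidable [13, 23].

In this paper, we prove dichotomies for arbitrary FDs together with arbitrary guarded TGDs. To our knowledge, none was previously known for FDs and INDs. For each CQ we give a quasi-linear time algorithm that is independent of the constraints. We then show that *a single admissible database on which the algorithm fails can be turned into a reduction from hyperclique detection*. This is done for single-testing and all-testing of all CQs (Theorem 12), and for counting and lexicographic direct access for full CQs (Theorems 17 and 18). The reductions are unconditional. They become lower bounds under the sparse hyperclique hypothesis. Under that hypothesis we also show that the borderline is undecidable, already for Boolean CQs under FDs and INDs (Proposition 14). Our upper bounds carry logarithmic factors that the linear time results above do not have.

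The algorithm searches for a *linkage*, a system of equivalence relations that approximates the matches of the query. Given a linkage in a database $D$, we glue direct powers of $D$ along its equivalence relations. The result is a finite database that satisfies the constraints and has a match. It replaces the chase, and it can be tagged with a hypergraph without violating any constraint.

Several ingredients have precedents. Consistency algorithms are known to evaluate queries that are merely equivalent to tree-like ones [16], also under guarded TGDs [4]. Our tagging adapts that of [10] and is a form of hyperclique embedding [19, 17]. The embedded sets are chosen as in the havens of graph searching [24]. For counting, we isolate a summand by taking products, as in [14, 15]. What is new is the linkage, the gluing construction, and the fact that the two fit together exactly.

## 2 Preliminaries

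**Databases and Queries.** A *database* $D$ is a finite set of facts, and $\mathsf{dom}(D)$ is its set of constants. In constructions, we tolerate elements that occur in no fact. A CQ $q(\bar x)$ has distinct answer variables $\bar x$ and constant-free atoms $\alpha_1,\dots,\alpha_m$, with $m\ge1$. Relation symbols may repeat. A *match* is a homomorphism $h$ from $q$ to $D$, and $q(D)$ is the set of all tuples $h(\bar x)$. The CQ is *Boolean* if $\bar x$ is empty and *full* if $\bar x$ contains all variables.

**Constraints.** An FD $R\colon X\to y$ says that any two $R$-facts that agree on the positions in $X$ also agree on position $y$. A TGD $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ is *guarded* if $\phi$ is empty or has an atom that contains all variables of $\phi$. The head $\psi$ is an arbitrary conjunction of atoms. Every IND $R[X]\subseteq S[Y]$ is a guarded TGD.

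A *constraint set* $\Sigma$ is a finite set of FDs and guarded TGDs. A *model* of $\Sigma$ is a database that satisfies $\Sigma$, so models are finite. When evaluating a query *w.r.t.* $\Sigma$, the input is promised to be a model.

For a finite nonempty set $\Omega$, the *power* $D^\Omega$ has the functions $\Omega\to\mathsf{dom}(D)$ as its elements. It contains $R(f_1,\dots,f_r)$ if $R(f_1(s),\dots,f_r(s))\in D$ for all $s\in\Omega$. Powers of models are models, since equalities can be checked and witnesses chosen separately for each $s$.

**Hypergraphs.** A hypergraph is *acyclic* if it has a *join tree*, a tree on its edges in which the edges containing any given vertex are connected. Two vertices are *adjacent* if they share an edge. A hypergraph is cyclic if and only if its adjacency graph has a chordless cycle of length at least four or a clique that is contained in no edge [5].

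**Complexity.** We use data complexity on a word RAM and write $N=|D|$. *Quasi-linear* means $O(N\operatorname{polylog}N)$. Databases with fewer than two constants have bounded size and are handled by brute force, so we assume $|\mathsf{dom}(D)|\ge2$.

The *sparse hyperclique hypothesis* states that for no $k\ge3$ can a $k$-hyperclique in a $(k-1)$-uniform hypergraph be detected in time quasi-linear in the number of hyperedges. It follows from the loghyperclique hypothesis of [10]. The much stronger hypothesis that time $n^{k-o(1)}$ is needed was recently refuted, but that result does not refute the sparse one [20].

We call an evaluation task *hyperclique-hard* if solving it in quasi-linear time, with polylogarithmic time per test or access where applicable, yields a quasi-linear time algorithm for $k$-hyperclique detection for some $k\geq3$.

A *$k$-complex* $G$ is a finite nonempty set of functions, called *faces*, whose domains are proper subsets of $[k]$ and which is closed under restriction. A *hyperclique* of $G$ is a function on $[k]$ all of whose proper restrictions are faces. A $(k-1)$-uniform hypergraph yields a $k$-complex of linear size: take the injective partial maps whose image lies in a hyperedge. For $k\ge3$, the complex has a hyperclique if and only if the hypergraph does. It therefore suffices to reduce from complexes.

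## 3 Getting Started

We first illustrate why the chase is an unreliable guide.

**Example 1.** Let $q()\leftarrow R(x,y,w),S(y,z),T(z,x)$, and consider the constraints
$$F\colon1\to2,\qquad R[1,3]\subseteq F,\qquad R[2,3]\subseteq F.$$
Evaluation is as hard as triangle detection, since one may use a single value for $w$. Now add $F[1]\subseteq F[2]$. Then $F$ is a function whose image contains its domain, so in a finite database it is injective. This forces $x=y$, and $q$ becomes equivalent to an acyclic CQ. The chase misses this, because the argument fails for infinite instances.

We therefore look for structure in the data. A *point* of the atom $\alpha_i$ is a homomorphism from $\alpha_i$ to $D$. Let $U_i$ be the set of these points, with $U_1,\dots,U_m$ regarded as disjoint. For equivalence relations $E,E'$, possibly on different sets, $E\vee E'$ denotes the transitive closure of their union.

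**Definition 2 (Linkage).** A *linkage* of $q$ in $D$ consists of nonempty sets $\Omega_i\subseteq U_i$ and, for all $i\ne j$, an equivalence relation $E_{ij}=E_{ji}$ on $\Omega_i\cup\Omega_j$ such that:

- **(L1)** $E_{ij}$-equivalent points agree on the variables shared by $\alpha_i$ and $\alpha_j$;
- **(L2)** every class of $E_{ij}$ meets both $\Omega_i$ and $\Omega_j$;
- **(L3)** $E_{il}\subseteq E_{ij}\vee E_{jl}$ for all distinct $i,j,l$.

A match is the same as a linkage in which every $\Omega_i$ is a singleton.

**Example 3.** Let $q_\triangle()\leftarrow R(x,y),S(y,z),T(z,x)$. Over $\mathbb Z_5$, let $R$ and $S$ contain the pairs $(a,b)$ with $b-a\in\{0,1\}$, and let $T$ contain those with $b-a\in\{1,2\}$. There is no match. Yet agreement on the shared variable defines a linkage: all three bipartite graphs are connected, so every join in (L3) has only one class.

This cannot happen under the FD $R\colon1\to2$. Let $f$ be the function defined by $R$. Label the points of $R$ and $S$ in a linkage by their $y$-value, and those of $T$ by $f$ of their $x$-value. Labels are constant on the classes of $E_{SR}$ and $E_{RT}$, and by (L3) also on those of $E_{ST}$. Any equivalent pair of an $S$-point and a $T$-point thus forms a match.

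We order linkages by componentwise inclusion.

**Proposition 4.** *In time $O(N\log^3N)$ one can compute a linkage that contains every linkage of $q$ in $D$, or report that there is none. The same holds if the $U_i$ are replaced by given subsets.*

We call this the *greatest linkage*. The proof combines partition refinement with dynamic connectivity and is given in the appendix.

## 4 Tagging a Linkage

Fix a CQ $q$, a constraint set $\Sigma$, a model $D$ of $\Sigma$, and a linkage of $q$ in $D$. We use them to build many further models.

### 4.1 Gluing Powers

Take the disjoint union of the powers $D^{\Omega_1},\dots,D^{\Omega_m}$. For $i\ne j$, identify $f$ in $D^{\Omega_i}$ with $f'$ in $D^{\Omega_j}$ if $f\cup f'$ is constant on every class of $E_{ij}$.

By (L2), $f$ determines $f'$. Suppose that $f'$ is in turn identified with $f''$ in a third power $D^{\Omega_l}$. Then $f\cup f'\cup f''$ is constant on the classes of $E_{ij}\vee E_{jl}$, so $f$ is identified with $f''$ by (L3). Hence the identification is an equivalence relation, and it never merges two elements of the same power.

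We call the resulting database $A$ the *patchwork* of the linkage. Let $P_i$ be the set of elements that come from $D^{\Omega_i}$. We write $f(s)$ for $f\in P_i$ and $s\in\Omega_i$. By (L1), the function $s\mapsto s(x)$ yields the same element $\gamma(x)$ for all atoms that contain the variable $x$. This defines a match $\gamma$ of $q$ in $A$, the *generic match*.

A *flat* of $P_i$ is the set of all functions that are constant on the classes of some equivalence relation on $\Omega_i$. As $D$ has at least two constants, the flat determines that relation. The flats of $P_i$ are closed under intersection, and each of them contains all constant functions.

**Lemma 5.**

1. *$P_i\cap P_j$ is a flat of $P_i$.*
2. *The facts of $A$ inside $P_i$ are exactly those of $D^{\Omega_i}$. Hence every flat induces a copy of a power of $D$.*
3. *$A$ satisfies the FDs in $\Sigma$.*

*Proof.* Let $i\neq j$. By (L2), $P_i\cap P_j$ is the flat given by the restriction of $E_{ij}$ to $\Omega_i$.

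For Point 2, let $R(\bar f)$ be a fact of $D^{\Omega_j}$ with all entries in $P_i$. Every $s\in\Omega_i$ has an equivalent $t\in\Omega_j$, and $R(\bar f(s))=R(\bar f(t))\in D$.

For Point 3, take an FD $R\colon X\to y$. It holds inside each power. Let $R(\bar f)\in D^{\Omega_i}$ and $R(\bar f')\in D^{\Omega_j}$ agree on $X$. For all equivalent $s\in\Omega_i$ and $t\in\Omega_j$, the facts $R(\bar f(s))$ and $R(\bar f'(t))$ of $D$ agree on $X$, hence on $y$. With (L2), it follows that $f_y$ and $f'_y$ are identified. ∎

**Definition 6 (Cover).** A *cover* is a finite set $B$ with a map $\pi\colon B\to A$ and a nonempty finite family of subsets, called *pieces*, whose union is $B$. Each piece $Q$ has a *type* $i\in[m]$, and $\pi$ maps $Q$ injectively into $P_i$. A subset of $Q$ is *flat* if its image is a flat of $P_i$. We require that $Q\cap Q'$ is flat in $Q$ for all pieces $Q,Q'$, including $Q'=Q$.

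The facts of $B$ are all $R(\bar e)$ such that $\bar e$ lies inside a piece and $R(\pi(\bar e))\in A$.

By Lemma 5, $A$ is a cover with pieces $P_1,\dots,P_m$. Any nonempty subfamily of the pieces of a cover is again a cover. The next lemma is all that we need to know about $\Sigma$.

**Lemma 7.** *Every cover $B$ is a model of $\Sigma$.*

*Proof.* Each piece induces a copy of a power of $D$, and thus a model. A match of a guarded body lies inside the piece that contains the image of the guard. The head can be satisfied in that piece.

Now take an FD $R\colon X\to y$ and facts $R(\bar e)$ in $Q$ and $R(\bar e')$ in $Q'$ that agree on $X$. The entries of $\bar e$ at $X$ lie in the flat subset $Q\cap Q'$ of $Q$. Let $\theta$ be its equivalence relation. For $\theta$-equivalent points $s,t$, the facts $R(\pi(\bar e)(s))$ and $R(\pi(\bar e)(t))$ of $D$ agree on $X$, hence on $y$. So $\pi(e_y)$ belongs to the same flat, which gives $e_y\in Q\cap Q'$. By Lemma 5, $\pi(e_y)=\pi(e'_y)$. Since $\pi$ is injective on $Q'$, we get $e_y=e'_y$. ∎

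A set $Z\subseteq B$ is *closed* if $Z\cap Q$ is flat in every piece $Q$. Pieces are closed, and so are intersections of closed sets. Every tuple $\bar b$ therefore lies in a least closed set $\mathsf{cl}(\bar b)$.

A *morphism* of covers is a map that commutes with the projections to $A$ and sends every piece into a piece. Morphisms are homomorphisms.

### 4.2 Embedding a Complex

A *flap* of an edge $S$ in a hypergraph is a connected component of the adjacency graph after the vertices of $S$ are deleted. Given vertex sets $Y_1,\dots,Y_k$, we write $I(e)=\{c\mid e\in Y_c\}$ for a vertex $e$, and $I(S)=\bigcup_{e\in S}I(e)$ for a set or tuple $S$.

**Lemma 8.** *Every cyclic hypergraph has flaps $Y_1,\dots,Y_k$, with $k\ge3$, such that:*

1. *$I(S)\ne[k]$ for every edge $S$.*
2. *Let $G$ be a $k$-complex, and let each edge $S$ be given a face $a_S$ with domain $I(S)$. Suppose that $a_S$ and $a_{S'}$ agree on $I(e)$ whenever $e\in S\cap S'$. Then all $a_S$ are restrictions of one hyperclique of $G$.*

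*Proof.* Let $W$ be a chordless cycle of length at least four, or a clique contained in no edge. If $W$ is a cycle, an edge contains at most two of its vertices, and these are consecutive. In both cases, $W\setminus S$ is nonempty and connected for every edge $S$. Let $Y_S$ be the flap of $S$ that contains it.

Any two sets $W\setminus S$ and $W\setminus S'$ intersect or contain adjacent vertices. So some edge meets both $Y_S$ and $Y_{S'}$. On the other hand, no edge meets all these flaps, since $S$ misses $Y_S$. Let $Y_1,\dots,Y_k$ be a minimal subfamily such that no edge meets all its members. Then $k\ge3$, Point 1 holds, and every $(k-1)$-subset of $[k]$ equals $I(S)$ for some edge $S$.

For Point 2, let $e\in Y_c$. The value $a_S(c)$ is the same for all edges $S$ that contain $e$. Adjacent vertices of $Y_c$ get the same value, so by connectedness there is a single value $a^*(c)$. Thus $a_S=a^*|_{I(S)}$ for all $S$, and all restrictions of $a^*$ to $k-1$ coordinates are faces. ∎

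Let $B$ be a cover. Sets $Y_1,\dots,Y_k\subseteq B$ are *admissible* if their complements are closed and no piece meets all of them. Suppose that we apply Lemma 8 to a hypergraph on $B$ whose edges are closed and include all pieces. Then the flaps are admissible. Indeed, if a piece $Q$ meets a flap $Y$ of $S$, then $Q\setminus Y=Q\cap S$, which is flat.

For admissible sets and a $k$-complex $G$, we define the *tagging* $B[G]$. For $e\in B$ and a face $a$ whose domain includes $I(e)$, let $e^a=\langle e,a|_{I(e)}\rangle$. For every piece $Q$ of $B$ and every face $a$, the tagging has the piece
$$Q^a=\{e^a\mid e\in Q,\ I(e)\subseteq\mathsf{dom}(a)\},$$
of the same type as $Q$. Let $\rho\colon B[G]\to B$ drop the tag. The projection of $B[G]$ to $A$ is $\pi\circ\rho$. A *section* is a morphism $\sigma\colon B\to B[G]$ with $\rho\circ\sigma=\mathrm{id}$. On each piece $Q$, a section has the form $e\mapsto e^{a_Q}$ for a face $a_Q$ with domain $I(Q)$.

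**Lemma 9.**

1. *$B[G]$ is a cover, hence a model of $\Sigma$, and $\rho$ is a morphism. For fixed $B$, the tagging has size $O(|G|)$ and can be built in quasi-linear time.*
2. *Every hyperclique $a^*$ of $G$ yields a section $e\mapsto\langle e,a^*|_{I(e)}\rangle$.*
3. *For every section $\sigma$ and face $a$, the set of all $e$ such that $e^a$ is defined and equals $\sigma(e)$ is closed.*

*Proof.* The map $\rho$ is injective on $Q^a$. It sends $Q^a\cap Q'^{a'}$ onto $(Q\cap Q')\setminus\bigcup_cY_c$, where $c$ ranges over the coordinates at which $a$ and $a'$ are not both defined and equal. This is an intersection of flat subsets of $Q$. There are $O(|G|)$ pieces, each of constant size, which proves Point 1.

Point 2 holds because $I(Q)\ne[k]$ for every piece $Q$. The set in Point 3 meets $Q$ in $Q\setminus\bigcup_cY_c$, where $c$ ranges over the coordinates at which $a$ and $a_Q$ are not both defined and equal. This set is again flat. ∎

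## 5 Single-Testing and All-Testing

In *single-testing*, we are given $D$ and a tuple $\bar c$ and must decide whether $\bar c\in q(D)$. In *all-testing*, we preprocess $D$ and then answer such questions for any number of tuples.

Let $Z$ be a closed subset of a patchwork $A$. A map $\varphi\colon Z\to\mathsf{dom}(D)$ is *local* if for every $i$ there is a point $s_i\in\Omega_i$ such that $\varphi(f)=f(s_i)$ for all $f\in Z\cap P_i$. Our algorithms will accept only tuples that are supported by a local map. The following central lemma turns one false positive into a reduction.

**Lemma 10.** *Let $A$ be the patchwork of a linkage of $q(\bar x)$ in a model $D$ of $\Sigma$. Let $\varphi$ be a local map on $Z=\mathsf{cl}(\gamma(\bar x))$ with $\varphi(\gamma(\bar x))\notin q(D)$. Then there is a $k\ge3$ such that, given a $k$-complex $G$, one can compute in quasi-linear time a model $D_G$ of $\Sigma$ and a set $T_G$ of tuples with*
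$$G\text{ has a hyperclique}\iff T_G\cap q(D_G)\ne\emptyset.$$
*If $\gamma(\bar x)$ consists of constant functions, then $|T_G|=1$.*

*Proof.* A *pointed cover* is a cover $B$ with an answer $\bar b\in q(B)$ such that $\pi(\bar b)=\gamma(\bar x)$. Morphisms of pointed covers must preserve this tuple. A pointed cover is *small* if it has at most $m$ pieces. There are finitely many small pointed covers up to isomorphism, and $(A,\gamma(\bar x))$ is one of them.

*Step 1: a minimal cover.* Call a small pointed cover *minimal* if it has a morphism to every small pointed cover that has a morphism to it. Minimal ones exist by finiteness. Choose a minimal $(B,\bar b)$ with as few pieces as possible.

We claim that every endomorphism $\eta$ of $(B,\bar b)$ has a positive power that is the identity. For each piece $Q$, choose a piece $\tau(Q)\supseteq\eta(Q)$. The pieces in the image of $\tau$ form a pointed cover with morphisms from and to $(B,\bar b)$. It is thus also minimal, so $\tau$ is a permutation. Some positive power of $\eta$ therefore maps every piece into itself. This power commutes with $\pi$, which is injective on pieces, so it is the identity.

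It follows that every morphism $\mu\colon(B',\bar b')\to(B,\bar b)$ from any pointed cover has a right inverse. Indeed, a match that witnesses $\bar b'$ lies in at most $m$ pieces of $B'$. These form a small pointed cover, so minimality yields a morphism $\nu\colon(B,\bar b)\to(B',\bar b')$. If $(\mu\nu)^r$ is the identity, then $\nu(\mu\nu)^{r-1}$ is a right inverse of $\mu$.

*Step 2: the cover is cyclic.* Let $F=\mathsf{cl}(\bar b)$, and let $H$ be the hypergraph whose edges are $F$ and the pieces of $B$. The set $\pi^{-1}(Z)$ is closed and contains $\bar b$, so $\pi(F)\subseteq Z$.

Suppose that $H$ has a join tree, and root it at $F$. We give each piece $Q$ a point $s_Q$, working downwards. A child of the root of type $i$ gets the point $s_i$ that witnesses the locality of $\varphi$. Now let a piece of type $j$ have a parent of type $i$ with point $s$. If $i=j$, it gets $s$. Otherwise it gets an $E_{ij}$-equivalent point of $\Omega_j$, which exists by (L2).

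Define $\psi=\varphi\circ\pi$ on $F$, and $\psi(e)=\pi(e)(s_Q)$ on each piece $Q$. These definitions agree on the intersection of any two neighbors in the join tree, so $\psi$ is well-defined. By Lemma 5, it is a homomorphism from $B$ to $D$. Hence $\psi(\bar b)=\varphi(\gamma(\bar x))$ is in $q(D)$, a contradiction.

*Step 3: the reduction.* Apply Lemma 8 to $H$, and set
$$D_G=B[G],\qquad T_G=\{\bar b^a\mid a\in G,\ \mathsf{dom}(a)=I(F)\}.$$
If $G$ has a hyperclique, the section from Lemma 9 maps $\bar b$ to an answer in $T_G$.

Conversely, let $\bar b^a\in T_G$ be an answer. Then $\rho$ is a morphism of pointed covers from $(B[G],\bar b^a)$ to $(B,\bar b)$. By Step 1, there is a section $\sigma$ with $\sigma(\bar b)=\bar b^a$. By Point 3 of Lemma 9, $\sigma(e)=e^a$ for all $e\in F$. Give the edge $F$ the face $a$, and each piece $Q$ the face $a_Q$ of $\sigma$. For every edge that contains an element $e$, the restriction of its face to $I(e)$ is the tag of $\sigma(e)$. So $G$ has a hyperclique by Lemma 8.

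Finally, an element that projects to a constant function lies in every closed set. If $\bar b$ consists of such elements, then $F$ lies in the complement of every $Y_c$. Thus $I(F)=\emptyset$ and $|T_G|=1$. ∎

For all-testing, we must find the local map from $\bar c$ alone. The values in $\bar c$ may determine it only through a long chain of lookups. The next lemma, proved in the appendix, shortcuts this chain.

**Lemma 11.** *Let the greatest linkage and a tuple $\bar x$ of variables be given. In time $O(N\log^3N)$ one can compute the equivalence relations $\theta_i$ of the flats $\mathsf{cl}(\gamma(\bar x))\cap P_i$, together with the following data structure. Given $\bar c$, in time $O(\log^3N)$ it either fails or returns a class $C_i$ of each $\theta_i$. If some match $h$ has $h(\bar x)=\bar c$, then it does not fail, and $C_i$ contains the $i$th point of every such match.*

**Theorem 12.** *For every CQ $q$, there is a single-testing algorithm with running time $O(N\log^3N)$, and an all-testing algorithm with preprocessing time $O(N\log^3N)$ and testing time $O(\log^3N)$, with the following property. For every set $\Sigma$ of FDs and guarded TGDs and each of the two modes, the algorithm is correct on all models of $\Sigma$, or that mode is hyperclique-hard for $q$ w.r.t. $\Sigma$.*

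*Proof.* For single-testing, restrict each $U_i$ to the points that agree with $\bar c$, and accept if there is a linkage. Every answer is accepted. Suppose that a non-answer $\bar c$ is accepted on a model. In the patchwork of the linkage found, $\gamma(\bar x)$ consists of the constant functions with values $\bar c$. Its closure is the set of all constant functions, and mapping each of them to its value is local. Lemma 10 gives a reduction that needs a single test.

For all-testing, compute the greatest linkage. If there is none, reject every tuple. Otherwise apply Lemma 11 to the answer variables, and precompute the relations $\theta_i\vee E_{ij}\vee\theta_j$. Accept $\bar c$ if the data structure returns classes $C_1,\dots,C_m$ such that

- the points of $C_i$ agree with $\bar c$ on the answer variables in $\alpha_i$, and
- for $i\neq j$, $C_i$ and $C_j$ lie in the same class of $\theta_i\vee E_{ij}\vee\theta_j$.

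Both conditions can be checked on one representative per class. Every match is contained in the greatest linkage, so every answer is accepted.

Now let $\bar c$ be accepted, and let $Z=\mathsf{cl}(\gamma(\bar x))$. Map each $f\in Z\cap P_i$ to its value on $C_i$. This is well-defined, because an element of $Z\cap P_i\cap P_j$ is constant on the classes of $\theta_i\vee E_{ij}\vee\theta_j$. The map is local and sends $\gamma(\bar x)$ to $\bar c$. If $D$ is a model and $\bar c\notin q(D)$, Lemma 10 applies. We can then detect hypercliques by preprocessing $D_G$ and testing all tuples in $T_G$. ∎

**Corollary 13.** *Assume the sparse hyperclique hypothesis. A Boolean CQ $q$ admits quasi-linear time evaluation w.r.t. a set $\Sigma$ of FDs and guarded TGDs if and only if every model of $\Sigma$ with a linkage of $q$ has a match of $q$.*

This criterion refers to all models. It cannot be replaced by an effective one.

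**Proposition 14.** *Assume that triangles cannot be detected in quasi-linear time. Then it is undecidable whether a given Boolean CQ admits quasi-linear time evaluation w.r.t. a given set of FDs and INDs.*

*Proof.* It is undecidable whether a set $\Sigma_0$ of FDs and INDs implies a further FD or IND $\delta$ on finite databases [13, 23]. We first construct constraints $\Sigma_1$ and a Boolean CQ $p$ with variables $u,v$ such that $\delta$ is implied if and only if all matches of $p$ in models of $\Sigma_1$ identify $u$ and $v$.

- Let $\delta$ be $R\colon X\to y$, where w.l.o.g. $y\notin X$. Take $\Sigma_1=\Sigma_0$. Let $p$ consist of two $R$-atoms that share exactly the variables at $X$ and have $u$ and $v$ at position $y$.
- Let $\delta$ be $R[X]\subseteq S[Y]$, with $|X|=r$. Use fresh symbols $S'$ and $K$ of arity $r+1$, and $C$ of arity one. Add to $\Sigma_0$ the constraints $K\colon[r]\to r+1$, $C\colon\emptyset\to1$, $S[Y]\subseteq S'[1,\dots,r]$, $S'\subseteq K$, and $S'[r+1]\subseteq C$. Let $p$ be $R(\bar z),K(\bar z_X,u),C(v)$. If $\delta$ holds, then $u=v$. If a model of $\Sigma_0$ violates $\delta$ at $\bar t\in R[X]$, extend it by $S'=S[Y]\times\{0\}$, $K=S'\cup\{(\bar t,1)\}$, and $C=\{0\}$. This gives a match with $u\neq v$.

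Now use fresh symbols $J,T_1,T_2$, add the FD $J\colon\{1,2\}\to3$, and let
$$q()\leftarrow p,\ J(u,e,x),\ J(v,e,y),\ T_1(y,z),\ T_2(z,x)$$
with fresh variables $e,x,y,z$. If $\delta$ is implied, every match identifies $u$ with $v$ and hence $x$ with $y$. These identifications make $q$ acyclic, so it can be evaluated in linear time.

Otherwise, fix a model of $\Sigma_1$ with a match of $p$ that sends $u,v$ to distinct constants $u_0,v_0$. Given a tripartite graph on $V_1,V_2,V_3$, add $J(u_0,e,a)$ and $J(v_0,e,b)$ for every edge $e=(a,b)\in V_1\times V_2$. Store the other two edge sets in $T_1\subseteq V_2\times V_3$ and $T_2\subseteq V_3\times V_1$. The result is a model, and it satisfies $q$ if and only if the graph has a triangle. ∎

## 6 Counting

*Counting* asks for $|q(D)|$. Without constraints, the tractable full CQs are the acyclic ones, and [10] lifts this to certain sets of full TGDs. In our setting, the patchwork takes the place of the query.

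From now on, $q$ is full. If $D$ has a linkage, $A_D$ denotes the patchwork of the greatest linkage. We call $A_D$ *acyclic* if the hypergraph with edges $P_1,\dots,P_m$ is. The matches of $q$ in $D$ correspond bijectively to the local maps on all of $A_D$. Indeed, a match is contained in the greatest linkage, so evaluation at its points is a local map. Conversely, a local map $\varphi$ is a homomorphism, and $\varphi\circ\gamma$ is a match with the same points.

For the lower bounds, we need two lemmas.

**Lemma 15.** *Let $A=A_D$ for a model $D$, and fix admissible sets in $A$. Every match $h$ of $q$ in $A[G]$ with $\rho\circ h=\gamma$ has the form $\sigma\circ\gamma$ for a section $\sigma$.*

*Proof.* The entries of $\gamma(\alpha_i)$ separate the points of $\Omega_i$, so the only flat of $P_i$ that contains them is $P_i$ itself. Hence $I(\gamma(\alpha_i))=I(P_i)$, and $h(\alpha_i)=\gamma(\alpha_i)^{a_i}$ for a face $a_i$ with domain $I(P_i)$. Let
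$$O_{ij}=\{f\in P_i\cap P_j\mid f^{a_i}=f^{a_j}\}.$$
This is a flat of $P_i$ by Lemma 9. It suffices to show that $O_{ij}=P_i\cap P_j$, since then the maps $f\mapsto f^{a_i}$ combine into a section.

Let $E'_{ij}$ relate two points of $\Omega_i\cup\Omega_j$ if every element of $O_{ij}$ takes the same value on both. Then $E'_{ij}\supseteq E_{ij}$. Since $O_{ij}$ is a flat, it consists exactly of the functions that are constant on the classes of $E'_{ij}$.

The relations $E'_{ij}$ satisfy (L1), because $\gamma(x)\in O_{ij}$ for every shared variable $x$. They inherit (L2). For (L3), take the indicator function of a class of $E'_{ij}\vee E'_{jl}$, written with two constants of $D$. It defines an element of $O_{ij}\cap O_{jl}\subseteq O_{il}$, so it is constant on the classes of $E'_{il}$.

We have thus found a linkage that contains the greatest one. So $E'_{ij}=E_{ij}$ and $O_{ij}=P_i\cap P_j$. ∎

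**Lemma 16.** *Let $\chi_1,\dots,\chi_t$ be integer-valued functions on a set with an operation $\times$, such that always $\chi_j(G\times G')=\chi_j(G)\chi_j(G')$. Let $\chi=\sum_j\chi_j$. Then there are finitely many $G_l$ and rationals $\lambda_l$ such that $\chi_1(G)=\sum_l\lambda_l\,\chi(G\times G_l)$ for all $G$.*

*Proof.* Distinct nonzero multiplicative functions are linearly independent, by Dedekind's argument. A shortest linear relation among them involves two functions that differ at some $G_0$. Replace the argument $G$ by $G\times G_0$ and subtract a suitable multiple of the original relation. This yields a shorter nontrivial relation, a contradiction.

We may assume that $\chi_1$ is nonzero. Say that it occurs $d$ times in the list. By independence, we can choose $G_l$ and $\lambda_l$ such that $\sum_l\lambda_l\chi_j(G_l)$ equals $1/d$ if $\chi_j=\chi_1$, and $0$ otherwise. ∎

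**Theorem 17.** *Let $q$ be a full CQ and $\Sigma$ a set of FDs and guarded TGDs. If $A_D$ is acyclic for every model $D$ that has a linkage, then $q$ admits counting w.r.t. $\Sigma$ in time $O(N\log^3N)$, by an algorithm independent of $\Sigma$. Otherwise, counting is hyperclique-hard.*

*Proof.* Compute the greatest linkage, and return $0$ if there is none. A tree on $[m]$ is a join tree of $A_D$ if and only if $P_i\cap P_l\subseteq P_i\cap P_j$ whenever $j$ lies between $i$ and $l$. Each such inclusion is a comparison of two partitions of $\Omega_i$. We can therefore find a join tree without constructing $A_D$.

The local maps on $A_D$ correspond to the tuples $(s_1,\dots,s_m)$ in which $s_i$ and $s_j$ are $E_{ij}$-equivalent for every tree edge $\{i,j\}$. With class names as join attributes, these tuples are the answers to a full acyclic join. The usual dynamic program counts them in linear time.

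Now let $A=A_D$ be cyclic for some model $D$, and choose flaps by Lemma 8. For a match $h$ of $q$ in $A$, let $\chi_h(G)$ be the number of matches in $A[G]$ that project to $h$. Then $|q(A[G])|=\sum_h\chi_h(G)$.

Let $G\times G'$ be the complex of all coordinatewise pairings of a face of $G$ and a face of $G'$ with the same domain. A match over $h$ is a choice of a face with domain $I(h(x))$ for each variable $x$, such that for every atom the union of the faces of its variables is a face. Hence $\chi_h$ is multiplicative. By Lemma 16, we can compute $\chi_\gamma(G)$ from a constant number of counts on models of size $O(|G|)$.

By Lemma 15, $\chi_\gamma(G)>0$ if and only if there is a section. By Lemmas 8 and 9, this holds if and only if $G$ has a hyperclique. ∎

## 7 Lexicographic Direct Access

Let $L=x_1,\dots,x_n$ be an ordering of the variables of the full CQ $q$. In *direct access*, we preprocess a database with ordered constants. We must then return, for any given $j$, the $j$th answer in the lexicographic order, or report that there is none. Without constraints, the obstacles are cycles and disruptive trios [11]. Our condition follows the decompositions used in [7, 8].

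For $0\le r<n$, let $Z_r=\mathsf{cl}(\gamma(x_1),\dots,\gamma(x_r))$ in $A_D$. If $\gamma(x_{r+1})\notin Z_r$, let $V_r$ be its connected component in the hypergraph of pieces after deleting $Z_r$. Let $\partial_r$ be the set of elements of $Z_r$ that lie in a piece meeting $V_r$. We call $A_D$ *$L$-compatible* if it is acyclic and, for every such $r$,

$$\text{some piece contains both }\gamma(x_{r+1})\text{ and }\partial_r.\tag{$*$}$$

**Theorem 18.** *Let $q$ be a full CQ, $L$ an ordering of its variables, and $\Sigma$ a set of FDs and guarded TGDs. If $A_D$ is $L$-compatible for every model $D$ that has a linkage, then $q$ admits direct access w.r.t. $L$ and $\Sigma$ with preprocessing time $O(N\log^3N)$ and access time $O(\log^3N)$, by an algorithm independent of $\Sigma$. Otherwise, direct access is hyperclique-hard.*

*Proof.* *Upper bound.* Compute the greatest linkage. If there is none, there are no answers. Otherwise apply Lemma 11 to every prefix of $L$. By two passes over the join tree from Theorem 17, compute for every point $s$ the number $w(s)$ of matches that use it.

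The pieces that meet $V_r$, and a piece $P_i$ as in $(*)$, are determined by inclusions such as $P_j\cap P_l\subseteq Z_r$ and $Z_r\cap P_j\subseteq P_i$, and by which pieces contain $\gamma(x_{r+1})$. All of these are comparisons of partitions. For each $r$, sort every class of the flat $Z_r\cap P_i$ by the value of $\gamma(x_{r+1})$, and store the prefix sums of $w$.

An access fixes the variables one by one. Suppose that values for $x_1,\dots,x_r$ are fixed and that $M>0$ matches extend them. Lemma 11 gives classes $C_1,\dots,C_m$ that contain the points of all these matches. If $\gamma(x_{r+1})\in Z_r$, its value can be read off these classes.

Otherwise, take $P_i$ as in $(*)$. Then $\partial_r=Z_r\cap P_i$, so the restriction of a local map to $\partial_r$ carries the same information as the class of its $i$th point. Every piece lies in $V_r\cup\partial_r$ or is disjoint from $V_r$. So if two local maps agree on $\partial_r$, the map that follows the first on $V_r$ and the second elsewhere is again local.

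The local maps with $i$th point in $C_i$ thus form a Cartesian product of their restrictions to $V_r$ and to its complement. The $i$th point depends only on the first factor, and the values of $x_1,\dots,x_r$ only on the second. Therefore exactly
$$M\cdot w(s)\Big/\sum_{t\in C_i}w(t)$$
of our $M$ matches use the point $s\in C_i$. A binary search in $C_i$ now yields the value of $x_{r+1}$, the new $M$, and the remaining rank.

*Lower bound.* Direct access allows counting by binary search. In view of Theorem 17, we may assume that $(*)$ fails for some $r$ in $A=A_D$, where $D$ is a model.

Add a new vertex $y$ to every piece that contains $\gamma(x_{r+1})$, and add the edge $F=Z_r\cup\{y\}$. This hypergraph is cyclic. Otherwise, root a join tree at $F$. The pieces that meet $V_r$ form a subtree that avoids the root. Its top node contains $\partial_r$ and $y$, and so satisfies $(*)$.

Choose flaps by Lemma 8. As in Section 4.2, their restrictions to $A$ are admissible. An edge that misses $y$ also misses its neighbor $\gamma(x_{r+1})$, so $I(y)\subseteq I(\gamma(x_{r+1}))$.

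For a complex $G$ and a face $a$ with domain $I(F)$, let $\chi(G,a)$ count the matches in $A[G]$ that

- send $x_p$ to $\gamma(x_p)^a$ for all $p\le r$, and
- send $x_{r+1}$ to a copy of $\gamma(x_{r+1})$ whose tag agrees with $a$ on $I(y)$.

Order the constants so that copies of $\gamma(x_{r+1})$ whose tags agree on $I(y)$ are consecutive. The counted matches then form an interval of the lexicographic order. After preprocessing $A[G]$, each value $\chi(G,a)$ can be found with $O(\log|G|)$ accesses.

Split $\chi=\sum_h\chi_h$ according to the projection $h$ of the match. As before, each $\chi_h$ is multiplicative, where the product of $(G,a)$ and $(G',a')$ is $G\times G'$ with the pairing of $a$ and $a'$. By Lemma 16, a constant number of preprocessing phases and $O(|G|\log|G|)$ accesses give $\chi_\gamma(G,a)$ for all $a$.

It remains to show that $\chi_\gamma(G,a)>0$ if and only if $a$ extends to a hyperclique. The "if" direction follows from Lemma 9. Conversely, a counted match over $\gamma$ comes from a section $\sigma$ by Lemma 15. By Point 3 of Lemma 9, $\sigma(e)=e^a$ on $Z_r$. Moreover, the face of every piece that contains $\gamma(x_{r+1})$ agrees with $a$ on $I(y)$. So the faces of $\sigma$, together with the face $a$ for $F$, satisfy the hypothesis of Lemma 8. ∎

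## 8 Conclusion

Under the sparse hyperclique hypothesis, we have determined the limits of quasi-linear time under FDs and guarded TGDs, for testing of all CQs and for counting and direct access for full CQs. One cannot decide in general whether the constraints make a query easy. Whenever they do, however, an algorithm that ignores them already achieves quasi-linear time.

This statement does not extend to all TGDs. Consider the unguarded TGD from [10] that stores every triangle in a ternary relation. It makes $q_\triangle$ easy, yet the database of Example 3 is a model with a linkage and no match.

We have not treated enumeration, nor counting and direct access for CQs with quantified variables. We also do not know whether the logarithmic factors can always be removed, possibly by algorithms that depend on the constraints.

## A Proofs for Section 3

We first describe a general refinement procedure. It uses the smaller-half technique [22, 18] and the dynamic connectivity structure of [21]. On a graph with $n$ vertices and initially no edges, that structure supports edge insertions, edge deletions, and connectivity queries in deterministic amortized time $O(\log^2n)$.

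**The procedure.** We are given a constant number of equivalence relations on subsets of a set of $O(N)$ points. We are also given a constant number of *rules* $E\subseteq E'\vee E''$ between them, where every point of $E$ is a point of $E'$ or $E''$. Each class has a name.

We maintain a queue of *requests* $(E,K)$, where $K$ is an explicit list of points. To process a request, we *cut* every class $C$ of $E$ with $\emptyset\ne C\cap K\ne C$, by moving $C\cap K$ to a class with a fresh name.

For every rule $E\subseteq E'\vee E''$, we maintain the graph that joins each point to its classes in $E'$ and $E''$. The point sets of its components are the classes of $E'\vee E''$. Initially, we issue the request $(E,K)$ for every component $K$.

A cut in $E'$ or $E''$ splits one vertex of this graph in two, so it splits at most one component in two. After each cut, we ask whether the two class vertices are still connected. If they are not, we explore both parts in lockstep and issue $(E,K)$ for the part $K$ with fewer edges. The procedure stops when the queue is empty.

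**Correctness.** At the end, all rules hold. Indeed, if two points of $E$ lie in different components, then some request for $E$ contained exactly one of them.

Moreover, consider any family of equivalence relations that satisfies the rules and is contained in the initial relations. By induction, it stays contained in the current ones. Two points that are related in its version of $E$ lie in the same component whenever a request for $E$ is issued, so no request separates them.

**Running time.** Apart from the initial requests, a point enters a request only when the number of edges in its component drops by at least half. So each point occurs in $O(\log N)$ requests. The lockstep exploration takes time proportional to $|K|$, as every point has at most two edges. There are $O(N)$ class names in total, since classes are nonempty and never merge. The $O(N\log N)$ moves of points cause $O(1)$ graph operations each. The total time is $O(N\log^3N)$.

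*Proof of Proposition 4.* Start with $E_{ij}$ on $U_i\cup U_j$ being agreement on the shared variables, and use the rules (L3). In addition, keep for each class of $E_{ij}$ its numbers of points from $U_i$ and from $U_j$. If one of them is zero, we declare the points of the class *dead*. When a point $s$ dies, we issue $(E,\{s\})$ for every relation $E$ in which it occurs. Each point dies at most once, and parts of a one-sided class need not be scanned again. The time bound is unaffected.

At the end, dead points are singletons in all relations, so they connect nothing. Let $\Omega_i$ be the set of surviving points of $U_i$. The restricted relations satisfy (L1) to (L3).

The induction above shows that every linkage stays contained in the current relations. The new requests do no harm, because by (L2) the points of a linkage lie in two-sided classes and never die. If some $\Omega_i$ is empty, there is thus no linkage. Otherwise we have found the greatest one. Nothing changes if we start from subsets of the $U_i$. ∎

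## B Proofs for Section 5

*Proof of Lemma 11.* Keep the relations $E_{ij}$ fixed. Start with $\theta_i$ on $\Omega_i$ being agreement on the variables of $\bar x$ that occur in $\alpha_i$. Run the procedure of Appendix A with the rules $\theta_j\subseteq\theta_i\vee E_{ij}$, for $i\ne j$.

*The result describes the closure.* If $f\in P_i\cap P_j$ is constant on the classes of $\theta_i$, then it is constant on those of $\theta_i\vee E_{ij}$, and hence on those of $\theta_j$. So the union $Z$ of the flats of the $\theta_i$ meets each $P_i$ exactly in the flat of $\theta_i$. It is therefore closed, and it contains $\gamma(\bar x)$.

Let $Z'$ be any closed set that contains $\gamma(\bar x)$, with relations $\theta'_i$. These are contained in the initial relations. They also satisfy the rules: the indicator function of a class of $\theta'_i\vee E_{ij}$ is an element of $Z'\cap P_i\cap P_j$, so it is constant on the classes of $\theta'_j$. Hence $\theta'_i\subseteq\theta_i$ for all $i$, which gives $Z\subseteq Z'$.

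*The data structure.* During the run, we record time-stamped entries of two kinds.

1. When a request $K$ is issued for the rule $\theta_j\subseteq\theta_i\vee E_{ij}$, we store its identifier under the name of every current $\theta_i$-class inside $K$.
2. When processing $K$ moves part of the $\theta_j$-class named $v$ to a class named $v'$, we store $v'$ under the key $(v,K)$.

There are $O(N\log N)$ entries. We sort them by key and time. We also store the initial classes, sorted by their values on $\bar x$.

Let $h$ be a match with $h(\bar x)=\bar c$ and points $s_1,\dots,s_m$. We show how to follow the class names of these points through the run, knowing only $\bar c$. The initial names are found by lookup.

Since $s_i$ and $s_j$ are $E_{ij}$-equivalent, a request $K$ for the above rule contains $s_j$ if and only if it contains $s_i$. This holds if and only if $K$ is recorded under the name that the class of $s_i$ has when $K$ is issued. The name $v$ of the class of $s_j$ changes exactly at an entry with key $(v,K)$ such that $K$ contains $s_j$.

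We therefore keep a current time, the $m$ current names, and the list of requests encountered so far. We repeatedly move to the earliest later entry whose key is a current name, or a current name paired with a listed request. An entry of the first kind extends the list, and one of the second kind changes a name. When no entry is left, we return the current names.

Each point occurs in $O(\log N)$ requests, so this takes $O(\log N)$ steps. Each step needs $O(\log N)$ binary searches. On an arbitrary $\bar c$, we fail if an initial lookup fails or the bound on the number of steps is exceeded. The time is $O(\log^3N)$. The computation depends only on $\bar c$, so its result is correct for every match $h$ with $h(\bar x)=\bar c$. ∎
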